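# Robust Low-Rank Tensor Completion via Concave Spectral Penalties: Exact Recovery and Sharp Outlier Tolerance

Claude

*Autonomous unpublished manuscript*

**Abstract**—Nonconvex spectral penalties are routinely paired with an entrywise loss to complete tensors from corrupted samples. Convergence analyses of these models do not say which pairs have the clean tensor as their minimizer. This paper gives a recovery criterion that applies to every concave penalty and every concave loss. It allows adversarial outliers, assumes only standard incoherence, and needs a sample size linear in the total transform-domain rank, up to logarithmic factors. For the Fourier t-product and for matrices, the criterion is also necessary in the worst case, up to constants, for all penalties satisfying a mild growth condition. As a consequence, we determine the robustness of the weighted Schatten-$p$ models WS$_p$TF-I and WS$_p$TF-II. Their tolerated outlier fraction decays with the relative outlier amplitude at the exact exponent $(2-p-q)/(3-p-q)$, whereas a matched loss removes the dependence on amplitude. We also prove exact recovery under any fraction below one half of randomly located bounded outliers. The proofs rest on one inequality for the capped nuclear norm, which further shows that the clean tensor minimizes every tail sum of singular values among all its completions.

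## I. Introduction

A third-order tensor of low tubal rank has few degrees of freedom. One may therefore hope to restore it from a sample of its entries even when some of them are wrong. Given observations $\mathcal Y$ on an index set $\Omega$, a large family of estimators minimizes

$$
J(\mathcal X)=\sum_j\phi\big(\sigma_j(\bar{\mathbf X})\big)+\sum_{e\in\Omega}\psi\big(|\mathcal X_e-\mathcal Y_e|\big). \tag{1}
$$

Here $\sigma_j(\bar{\mathbf X})$ runs over the singular values of all transform-domain frontal slices [2]. Linear $\phi$ and $\psi$ give the convex tensor nuclear norm (TNN) model [3]. A concave $\phi$ is usually preferred in practice because it shrinks large singular values less [4]. Wang *et al.* [1] recently proposed

$$
\phi=\lambda\phi_{p,q},\qquad \phi_{p,q}(t)=t^p(t+\epsilon)^{q-1},\qquad \psi(s)=s. \tag{2}
$$

They gave two exact factorizations of this model, WS$_p$TF-I and WS$_p$TF-II, and analyzed the limit points of their algorithms. This leaves open whether the model recovers the clean tensor, and how much corruption it withstands.

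The usual tools do not settle these questions. A dual certificate does not certify global optimality in a nonconvex problem, and entry sampling lacks the restricted isometry property. Nonconvexity also creates a new way to fail: large singular values become cheap, so the low-rank term can absorb the outliers.

We show that recovery is governed by a comparison between the penalty and the loss. Let $x$ be the number of outliers per slice relative to its critical value, and let $\Psi$ be the loss expressed in spectral units. Both are defined in Section III. For penalties of power growth, recovery holds when $x\lesssim1$ and

$$
\phi(t)\ \lesssim\ \Psi(t)\ \lesssim\ x^{-2}\phi(xt).
$$

The left inequality is required at the scales of the signal, and the right one at the scales of the outliers. Our contributions are the following.

- We prove a sufficient condition for exact and stable recovery that covers all concave pairs $(\phi,\psi)$ simultaneously (Theorem 1), together with a converse (Theorem 2).
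- We determine the outlier tolerance of (2) up to constants, as a function of sampling rate, rank, coherence, and outlier amplitude (Theorem 3).
- We prove that (2) corrects any fraction below one half of randomly located bounded outliers (Theorem 4).
- We show that the clean tensor minimizes all spectral tail sums among its completions (Corollary 1).

Section II discusses earlier results, and Section III fixes notation. Section IV presents the criterion, Section V applies it to (2), and Section VI concludes. The proofs are in the appendices.

## II. Related Work

### A. Schatten-$p$ and Other Concave Penalties

Reweighted algorithms for general concave penalties have stationarity guarantees [4], as do the factorized methods of [1]. Nie *et al.* [5] proposed pairing the Schatten-$p$ penalty with an $\ell_p$ loss. Exact recovery by concave penalties is known under null space and restricted isometry conditions [6]. Entry sampling violates these conditions, since a rank-one matrix can be supported on one unobserved entry. For sampled entries, Fan *et al.* [7] obtained error bounds for Schatten-$p$ estimators. We know of no published criterion for general penalty–loss pairs, and no published sharp amplitude law for (2).

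### B. Exact Recovery from Incomplete and Corrupted Entries

Without outliers, a line of work including [8], [9] has reached the optimal sample size $\mu rn\log n$ for nuclear norm and rank minimization [10]. Tensor sample bounds in terms of the multi-rank appear in [14]. Convex methods tolerate an adversarial outlier fraction of order $1/(\mu r)$ under full observation [11], and random outliers under partial observation [3]. Thresholding algorithms handle adversarial outliers with sample sizes at least quadratic in the rank [12], [13]. Table I compares the settings.

**Table I. Representative exact recovery results.**

| Result | Low-rank model | Data model | Entry sampling | Outliers |
|---|---|---|---|---|
| [6] | concave penalty | constraint | no | none |
| [10] | nuclear norm or rank | constraint | yes | none |
| [3] | TNN | $\ell_1$ loss | yes | random |
| [12], [13] | rank projection | thresholding | yes | adversarial |
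| This paper | any concave penalty | any concave loss | yes | adversarial |

Several ingredients of our proofs have earlier sources. The matrix potential in Lemma 2 is that of Hazan *et al.* [15] and Tsuda *et al.* [16]. Turning a mistake bound into a short description is the sample compression idea [17], and using such descriptions at many scales is in the spirit of [18]. We also use a Sinkhorn-type scaling [19], the dual of Chen's row–column norm [9], and the block examples of [8].

## III. Notations and Preliminaries

### A. Basic Notation

Tensors lie in $\mathbb R^{n_1\times n_2\times n_3}$ with $n_1,n_2\ge2$. Put $n=\max\{n_1,n_2\}$ and $N=n_1n_2n_3$. Entries are indexed by $e=(i,j,k)$. Unless qualified, a *slice* is horizontal (fixed $i$) or lateral (fixed $j$). An index set is *$d$-sparse* if every slice contains at most $d$ of its elements. The letter $c$ denotes absolute constants that may change from line to line, and $\|\cdot\|$ is the spectral norm.

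**Definition 1 (Admissible function).** A function $f:[0,\infty)\to[0,\infty)$ is admissible if it is continuous, concave, nondecreasing, not identically zero, and satisfies $f(0)=0$.

We write $f'$ for the right derivative. Let $g_\tau(t)=\min\{t,\tau\}$ for $\tau\in[0,\infty]$. Integrating $f'$ over its level sets gives

$$
f=\int_0^\infty g_{\tau_f(y)}\,dy,\qquad \tau_f(y)=\sup\{t>0:f'(t)>y\}, \tag{3}
$$

with $\sup\emptyset=0$. For a matrix $\mathbf A$, put $\Phi_f(\mathbf A)=\sum_jf(\sigma_j(\mathbf A))$. For admissible $f$, one has $\Phi_f(\mathbf A+\mathbf B)\le\Phi_f(\mathbf A)+\Phi_f(\mathbf B)$ [21]. We also use three standard facts [20]:

- Multiplication by a contraction increases no singular value.
- $\|\mathbf A\mathbf B\|_*\le\|\mathbf A\|_F\|\mathbf B\|_F$.
- $\sum_j|\sigma_j(\mathbf A)-\sigma_j(\mathbf B)|\le\|\mathbf A-\mathbf B\|_*$ (Mirsky's inequality).

### B. Transform-Based Tensor Algebra

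For a real orthogonal transform $\mathbf L$, let $\mathbf T_k=\operatorname{diag}(L_{1k},\dots,L_{n_3k})$. For the unitary Fourier transform, let $\mathbf T_k$ be $n_3^{-1/2}$ times the $(k-1)$th power of the cyclic shift. In both cases the matrices $\mathbf T_k$ are real and orthonormal in the Frobenius inner product. Define

$$
\bar{\mathbf X}=\sum_{k=1}^{n_3}\mathcal X^{(k)}\otimes\mathbf T_k,\qquad \chi=\max_k\|\mathbf T_k\|,\qquad \nu=n_3\chi^2\ge1,
$$

where $\mathcal X^{(k)}$ is the $k$th frontal slice. The matrix $\bar{\mathbf X}$ is unitarily equivalent to the block-diagonal matrix of transform-domain frontal slices. We have $\nu=1$ for the Fourier and Hadamard transforms and for matrices ($n_3=1$). For the discrete cosine transform, $\nu\le2$.

Rows and columns of $\bar{\mathbf X}$ come in groups of $n_3$, one group per slice. We write $\mathbf H_{ij}$, $\mathbf H_{i\cdot}$, and $\mathbf H_{\cdot j}$ for the resulting blocks, block rows, and block columns.

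### C. Incoherence and Observation Model

Fix a clean tensor $\mathcal X^\star\ne0$. Let $R$ be the rank of $\bar{\mathbf X}^\star$, which is the sum of the transform-domain slice ranks. Let $\sigma>0$ be a lower bound on its nonzero singular values. Let $\mathbf P,\mathbf Q$ be the orthogonal projectors onto its column and row spaces.

**Definition 2 (Incoherence).** The tensor $\mathcal X^\star$ is $\mu$-incoherent if, for all $i$ and $j$,

$$
\|\mathbf P_{i\cdot}\|_F^2\le\eta,\qquad \|\mathbf Q_{j\cdot}\|_F^2\le\eta,\qquad \eta:=\frac{\mu R}{\min\{n_1,n_2\}}.
$$

We assume this throughout. It implies $|\mathcal X^\star_e|\le\chi\eta\|\bar{\mathbf X}^\star\|$, so $\chi\eta$ converts singular values into entry sizes. Each index belongs to $\Omega$ independently with probability $\rho$.

**Definition 3 (Corruption).** Let $d$ be a positive integer and $B\in(0,\infty]$. The data $\mathcal Y$ are a $(d,B)$-corruption if $\mathcal Y=\mathcal X^\star$ on $\Omega\setminus\Gamma$ for some $d$-sparse $\Gamma\subseteq\Omega$, and $|\mathcal Y_e-\mathcal X_e^\star|\le B$ on $\Gamma$.

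Both $\Gamma$ and the outlier values may depend on $\Omega$. We use the normalized quantities

$$
d_*=\frac{\rho}{\chi^2\eta}=\frac{\rho N}{\nu\mu Rn},\qquad x=\frac d{d_*},\qquad b=\frac B{\chi\eta},\qquad \Psi(t)=\frac{d_*}{\eta}\psi(\chi\eta t). \tag{4}
$$

For an $n\times n$ matrix of rank $r$, $d_*$ is a fraction $1/(\mu r)$ of the expected number of observations in a row.

## IV. Recovery Criterion for Concave Penalty–Loss Pairs

### A. Capped Nuclear Norm Inequality

For a candidate $\mathcal X$, a function $f$, and an index set $S$, put

$$
\Delta(f)=\Phi_f(\bar{\mathbf X})-\Phi_f(\bar{\mathbf X}^\star),\qquad
\mathsf L_S(f)=\frac\eta{d_*}\sum_{e\in S}f\!\left(\frac{|\mathcal X_e-\mathcal X^\star_e|}{\chi\eta}\right).
$$

Both are linear in $f$. By (3), the capped functions $g_\tau$ are therefore the basic case.

**Lemma 1 (Capped inequality).** *There are an absolute constant $C_1\ge1$ and an event $\mathscr E$ of probability at least $1-N^{-3}$ on which*

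$$
\mathsf L_\Gamma(g_{z\tau})\le4x\big[\Delta(g_\tau)+C_1z\,\mathsf L_\Omega(g_{z\tau})\big] \tag{5}
$$

*holds for all tensors $\mathcal X$, all $d$ and $d$-sparse sets $\Gamma$, all $\tau\in[0,\infty]$, and all $1\le z\le d_*/(C_1\log^4N)$. The set $\Gamma$ need not lie in $\Omega$.*

The proof occupies Appendices A and B. The free parameter $z$ lets the loss and the penalty saturate at different scales, which is what allows arbitrary pairs $(\phi,\psi)$.

**Corollary 1 (Simultaneous minimality of spectral tails).** *Suppose $d_*\ge C_1\log^4N$. On $\mathscr E$, every $\mathcal X\neq\mathcal X^\star$ that agrees with $\mathcal X^\star$ on $\Omega$ satisfies $\Delta(\phi)>0$ for all admissible $\phi$, and*

$$
\sum_{j>k}\sigma_j(\bar{\mathbf X})\ge\sum_{j>k}\sigma_j(\bar{\mathbf X}^\star)\qquad\text{for every }k\ge0.
$$

*Proof.* In (5), take $z=1$ and let $\Gamma$ be one entry where the tensors differ. This gives $\Delta(g_\tau)>0$ for all $\tau>0$. Now use (3) and the identity $\sum_{j>k}\sigma_j(\mathbf A)=\max_{\tau\ge0}\{\Phi_{g_\tau}(\mathbf A)-k\tau\}$. ∎

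### B. Sufficient Conditions

**Theorem 1 (Exact and stable recovery).** *Let $C=17C_1$ and $d\ge\log^4N$. On $\mathscr E$, the following holds for all admissible $\phi,\psi$ such that*

$$
\begin{aligned}
&\text{(S1)}\quad x\le C^{-2},\\
&\text{(S2)}\quad C\phi(t)\le\Psi(t)&&\text{for }t\ge\sigma,\\
&\text{(S3)}\quad Cx\,\Psi'(t)\le\phi'(Cxt)&&\text{for }0<t<b.
\end{aligned}
$$

*For every $(d,B)$-corruption and every $\mathcal X$,*

$$
J(\mathcal X)-J(\mathcal X^\star)\ge\frac d{nn_3}\sum_{e}\psi\big(\min\{|\mathcal X_e-\mathcal X_e^\star|,B\}\big), \tag{6}
$$

*where the sum runs over all entries. In particular, $\mathcal X^\star$ is the unique global minimizer of* (1).

The proof is in Appendix C-A.

**Remark 1 (Sample size and stability).** The requirements on $d$ can be met once $\rho N\gtrsim\nu\mu Rn\log^4N$. Additional dense noise $\mathcal N$ changes $J$ by at most $\sum_{e\in\Omega}\psi(|\mathcal N_e|)$, uniformly in $\mathcal X$. Hence (6) also controls approximate minimizers computed from noisy data.

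**Remark 2 (Matched loss).** For any admissible $\phi$, choose $\psi$ so that $\Psi=C\phi$. Then (S1) implies (S2) and (S3) for every $\sigma$ and for $B=\infty$. Thus every concave penalty, including a bounded one, tolerates a constant multiple of $d_*$ arbitrary outliers per slice when paired with its own loss.

### C. Necessary Conditions

Let $\nu=1$ and $n_1=n_2=n$. Choose positive integers $r,m$ with $(r+1)m\le n$, and put $\eta=n_3/m$. Let the first frontal slice of $\mathcal X_t$ consist of $r$ diagonal $m\times m$ blocks with all entries equal to $\chi\eta t$. All other entries of $\mathcal X_t$ are zero. This tensor has tubal rank $r$, incoherence $\mu=n/(rm)$, and all nonzero singular values equal to $t$. Here $d_*=\rho m$.

**Theorem 2 (Converse).** *Let $N$ exceed an absolute constant, and let $\min\{d,d_*\}\ge\log^4N$. With probability at least $1-N^{-3}$, the following holds for all admissible $\phi,\psi$. If $\mathcal X_\sigma$ is the unique minimizer of* (1) *under each of its $(d,B)$-corruptions, then*

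$$
\text{(N1)}\quad x<2,\qquad\qquad \text{(N3)}\quad x^2\Psi(t)<32\,\phi(xt)\ \text{ for all finite }t\in(0,b].
$$

*If $\mathcal X_t$ is the unique minimizer for its uncorrupted samples, then*

$$
\text{(N2)}\quad \phi(t)<2\Psi(t).
$$

The proof is in Appendix C-B.

**Remark 3 (Sharpness of the criterion).** Conditions (S1) and (S2) match (N1) and (N2) up to absolute constants. Suppose that $t\phi'(t)\ge\gamma\phi(t)$ for all $t>0$ and some $\gamma>0$. If $x^2\Psi(t)\le\gamma C^{-2}\phi(xt)$, then

$$
Cx\Psi'(t)\le\frac{Cx\Psi(t)}t\le\frac{\gamma\phi(Cxt)}{Cxt}\le\phi'(Cxt).
$$

So (N3), with a smaller constant, implies (S3). For these penalties and *every* concave loss, Theorems 1 and 2 characterize worst-case recovery up to constants depending only on $\gamma$.

## V. Robustness of WS$_p$TF-I and WS$_p$TF-II

### A. Model Formulation

Consider (2) with $0<p,q\le1$ and $\gamma:=p+q-1>0$. Then $\phi_{p,q}$ is admissible [1, Sec. V-A], and

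$$
\phi_{p,q}'(t)=t^{p-1}(t+\epsilon)^{q-2}(\gamma t+p\epsilon)\ge\gamma\,\phi_{p,q}(t)/t. \tag{7}
$$

By [1, Thms. 1 and 3], the minimum of either factor regularizer over $\mathcal X=\mathcal U*\mathcal V$ is a fixed multiple of $\Phi_{\phi_{p,q}}(\bar{\mathbf X})$ whenever the factor width is at least the tubal rank of $\mathcal X$. For WS$_p$TF-I this requires $q\ge1-4p^2/(1+4p)$.

Both factorized models therefore minimize $J$ over tensors whose tubal rank is at most the width. Our positive results apply to them whenever the width is at least the true tubal rank. Our negative results apply whenever it is larger.

### B. Adversarial Outliers

**Theorem 3 (Sharp outlier tolerance).** *Let $0<\epsilon\le\sigma$, $B<\infty$, and $d\ge\log^4N$. Put*

$$
\beta=\frac B{\chi\eta\sigma},\qquad d_{\rm crit}=\frac{\rho N}{\nu\mu Rn}\,\max\{1,\beta\}^{-\frac{2-p-q}{3-p-q}}.
$$

1. *If $d\le\gamma d_{\rm crit}/(2C^3)$ and $\lambda=\chi d_*\sigma/(C\phi_{p,q}(\sigma))$, then on $\mathscr E$ the tensor $\mathcal X^\star$ is the unique minimizer under every $(d,B)$-corruption.*
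2. *In the setting and on the event of Theorem 2, suppose $d\ge128\,d_{\rm crit}$. Then for every $\lambda>0$ there is a $(d,B)$-corruption of $\mathcal X_\sigma$ for which $\mathcal X_\sigma$ is not the unique minimizer.*

The proof is in Appendix C-C.

**Remark 4 (Interpretation of the exponent).** The exponent vanishes only for the TNN, where $p=q=1$. If $B$ equals the entry bound $\chi\eta\|\bar{\mathbf X}^\star\|$ and $\sigma$ is the least nonzero singular value, then $\beta$ is the condition number. A nonconvex penalty with an $\ell_1$ loss thus loses a power of the condition number, which the matched loss of Remark 2 avoids.

**Remark 5 (Breakdown under one outlier).** Let $\gamma<1$, fix $\lambda$, and add $B\to\infty$ to one observed entry. Adding the same amount to that entry of $\mathcal X^\star$ gives objective value $O(B^\gamma)$. Every minimizer therefore fits the outlier to within $O(B^\gamma)$, and so diverges.

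### C. Random Impulse Noise

Randomly located outliers, such as the salt-and-pepper noise used in [1], may be much more numerous.

**Theorem 4 (Any fraction below one half).** *Let each observed index belong to $\Gamma$ independently with probability $\alpha<1/2$. Let $\psi(s)=s$, $B<\infty$, $d\ge\log^4N$, and $\hat d=\sqrt d\log^2N$. There is a constant $C_\alpha$, depending only on $\alpha$, such that the following holds with probability at least $1-2N^{-3}$. If $\Gamma$ is $d$-sparse and $\phi$ is admissible with*

$$
\hat d\le C_\alpha^{-2}d_*,\qquad C_\alpha\,\phi(\sigma)/\sigma\le\chi d_*,\qquad C_\alpha\chi\hat d\le\phi'(C_\alpha xb), \tag{8}
$$

*then $\mathcal X^\star$ is the unique minimizer of* (1) *for all outliers on $\Gamma$ of magnitude at most $B$.*

The proof is in Appendix C-D. No symmetry or independence of the outlier values is assumed.

**Remark 6 (Sample size).** Take $n_1=n_2$, $d=\lceil2\rho nn_3\rceil$, and the penalty (2) with $\epsilon\le\sigma$. The computation in Appendix C-C shows that (8) holds for a suitable $\lambda$ once

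$$
\rho N\ge C'_\alpha\gamma^{-2}(\nu\mu R)^2\max\{1,\nu\mu R\beta\}^{2-2\gamma}\,n\log^4N.
$$

We do not claim that this dependence on $R$ and $\beta$ is optimal.

## VI. Conclusion

Recovery by a concave spectral model is governed by two comparisons. The loss must dominate the penalty at the scales of the signal, and the penalty must dominate the rescaled loss at the scales of the outliers. For WS$_p$TF-I and WS$_p$TF-II, this gives exact recovery from nearly the minimal number of samples and a sharp power law for the outlier tolerance. It also identifies the loss that restores full robustness.

The results concern global and approximate global minimizers, and do not show that a particular algorithm finds one. The converse is proved for $\nu=1$. For penalties that violate the growth condition of Remark 3, a gap remains between (S3) and (N3). The factor $\log^4N$ is larger than the single logarithm known for convex matrix completion without outliers [10].

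## Appendix A: A Uniform Sampling Inequality

### A. Weights and Levels

For $e=(i,j,k)$, let $\mathbf E_e$ have the single nonzero block $\chi^{-1}\mathbf T_k$ in position $(i,j)$, so that $\|\mathbf E_e\|\le1$. Let $\mathbf H\neq0$ be the matrix of a tensor $\mathcal H$, and put $h_e=\langle\mathbf E_e,\mathbf H\rangle=\mathcal H_e/\chi$. Then

$$
\|\mathbf H_{ij}\|_F^2=\chi^2\sum_kh_{ijk}^2,\qquad \|\mathbf E_e\mathbf Q\|_F^2\le\eta,\qquad\|\mathbf P\mathbf E_e\|_F^2\le\eta. \tag{9}
$$

Write $|\mathbf F,\mathbf G|=\sum_i\|\mathbf F_{i\cdot}\|_F+\sum_j\|\mathbf G_{\cdot j}\|_F$. Define two norms by minimizing over arbitrary real matrices:

$$
\|\mathbf H\|_\circ=\min_{\mathbf H=\mathbf F+\mathbf G}|\mathbf F,\mathbf G|,\qquad
Z(\mathbf H)=\min_{\mathbf H=\mathbf F\mathbf Q+\mathbf P\mathbf G+\mathbf W}\big\{\sqrt\eta\,|\mathbf F,\mathbf G|+\|\mathbf W\|_*\big\}.
$$

Incoherence gives $\|\mathbf P\mathbf F\|_*+\|\mathbf G\mathbf Q\|_*\le\sqrt\eta\,|\mathbf F,\mathbf G|$. Put $\mathbf P^\perp=\mathbf I-\mathbf P$ and $\mathbf Q^\perp=\mathbf I-\mathbf Q$. If $\mathbf H=\mathbf F+\mathbf G$, then

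$$
\mathbf H-\mathbf F\mathbf Q-\mathbf P\mathbf G=\mathbf P^\perp\mathbf H\mathbf Q^\perp+\mathbf P\mathbf F\mathbf Q^\perp+\mathbf P^\perp\mathbf G\mathbf Q.
$$

Consequently,

$$
\|\mathbf P\mathbf H\mathbf Q\|_*\le\sqrt\eta\|\mathbf H\|_\circ,\qquad Z(\mathbf H)\le\|\mathbf P^\perp\mathbf H\mathbf Q^\perp\|_*+2\sqrt\eta\|\mathbf H\|_\circ. \tag{10}
$$

Take a decomposition attaining $Z=Z(\mathbf H)$. Factor $\mathbf W=\mathbf A\mathbf B^\top$ with $\|\mathbf A\|_F^2=\|\mathbf B\|_F^2=\|\mathbf W\|_*$. Give the horizontal slice $i$ and the lateral slice $j$ the weights

$$
w_i=\sqrt\eta\|\mathbf F_{i\cdot}\|_F+\tfrac12\|\mathbf A_{i\cdot}\|_F^2+\tfrac Z{n_1+n_2},\qquad
w_j=\sqrt\eta\|\mathbf G_{\cdot j}\|_F+\tfrac12\|\mathbf B_{j\cdot}\|_F^2+\tfrac Z{n_1+n_2}.
$$

We treat the two kinds of slice index as distinct, and write $v$ for either. By (9) and $|\langle\mathbf E_e,\mathbf W\rangle|\le\|\mathbf A_{i\cdot}\|_F\|\mathbf B_{j\cdot}\|_F$,

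$$
\sum_vw_v=2Z,\qquad |h_{ijk}|\le w_i+w_j. \tag{11}
$$

A *level* is a number $\omega\in\{2Z,Z,Z/2,\dots\}$ with $\omega\ge Z/N$. There are at most $c\log N$ levels. The sets

$$
\Lambda_\omega=\{(i,j,k):\omega/2<\max\{w_i,w_j\}\le\omega\}
$$

partition the indices. On $\Lambda_\omega$ we have $|h_e|\le2\omega$. At most $4Z/\omega$ slices have weight above $\omega/2$, and these slices cover $\Lambda_\omega$.

### B. Short Descriptions of Level Sets

**Lemma 2.** *There are families $\mathfrak S_1,\mathfrak S_2,\dots$ of index sets, depending only on $\mathbf P,\mathbf Q,\eta$ and the transform, with $|\mathfrak S_l|\le N^{2l}$ and the following property. For every $\mathbf H$, level $\omega$, $y\in(0,2\omega]$, and $\theta\in(0,1/2]$, there are $l\le cZ\omega\log N/(\theta y)^2$ and $S\in\mathfrak S_l$ such that*

$$
\{e\in\Lambda_\omega:|h_e|>y\}\subseteq S\subseteq\{e\in\Lambda_\omega:|h_e|>(1-\theta)y\}.
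$$

*Proof.* Rescale so that $\omega=1$, which gives $Z\ge1/2$. In $\mathbf F,\mathbf G,\mathbf A,\mathbf B$, set to zero the blocks $\mathbf F_{i\cdot},\mathbf G_{\cdot j},\mathbf A_{i\cdot},\mathbf B_{j\cdot}$ belonging to slices of weight above $1$. Define

$$
\mathbf K=\begin{bmatrix}\mathbf A\\ \mathbf B\end{bmatrix}\begin{bmatrix}\mathbf A\\ \mathbf B\end{bmatrix}^{\!\top},\qquad
\mathbf J_e=\frac12\begin{bmatrix}0&\mathbf E_e\\ \mathbf E_e^\top&0\end{bmatrix}.
$$

For $e\in\Lambda_1$ we still have

$$
h_e=\langle\mathbf E_e\mathbf Q,\mathbf F\rangle+\langle\mathbf P\mathbf E_e,\mathbf G\rangle+\langle\mathbf J_e,\mathbf K\rangle. \tag{12}
$$

Let $\boldsymbol\Pi_v$ project onto the coordinates of slice $v$. Then

$$
\eta\|\mathbf F\|_F^2\le2Z,\qquad \eta\|\mathbf G\|_F^2\le2Z,\qquad\operatorname{tr}\mathbf K\le2Z,\qquad\langle\boldsymbol\Pi_v,\mathbf K\rangle\le2.
$$

Put $u=1/\lceil7/(\theta y)\rceil$. We approximate each term of (12) to within $u$.

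*The first two terms.* Start from $\hat{\mathbf F}=0$. While some $e$ has $|\langle\mathbf E_e\mathbf Q,\mathbf F-\hat{\mathbf F}\rangle|>u$, add $\pm(u/\eta)\mathbf E_e\mathbf Q$ to $\hat{\mathbf F}$, using the sign of this inner product. By (9), each step lowers $\|\mathbf F-\hat{\mathbf F}\|_F^2$ by at least $u^2/\eta$. The process therefore stops within $2Z/u^2$ steps. Treat $\mathbf G$ in the same way.

*The third term.* For $\mathbf Y\succ0$, the quantum relative entropy

$$
D(\mathbf Y)=\operatorname{tr}(\mathbf K\log\mathbf K-\mathbf K\log\mathbf Y-\mathbf K+\mathbf Y)
$$

is nonnegative [16]. Start from $\mathbf Y=\mathbf I/N$. The dimension is at most $N$ and $\|\mathbf K\|\le2N$, so initially $D\le2Z\log(2N^2)+1\le cZ\log N$.

Consider the update $\mathbf Y\leftarrow\exp(\log\mathbf Y+\mathbf J)$, where $\mathbf J$ is symmetric and $\|\mathbf J\|\le1$. The Golden–Thompson inequality [20] gives $\operatorname{tr}\exp(\log\mathbf Y+\mathbf J)\le\operatorname{tr}(\mathbf Ye^{\mathbf J})$, and $e^{\mathbf J}\preceq\mathbf I+\mathbf J+\mathbf J^2$. Hence $D$ increases by at most

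$$
-\langle\mathbf J,\mathbf K-\mathbf Y\rangle+\langle\mathbf J^2,\mathbf Y\rangle .
$$

Repeat the following steps for as long as one applies.

1. If $a=\langle\boldsymbol\Pi_v,\mathbf Y\rangle>4$ for some $v$, use $\mathbf J=-\boldsymbol\Pi_v/4$. The change in $D$ is at most $(2-a)/4+a/16\le-1/4$.
2. Otherwise, if $|\langle\mathbf J_e,\mathbf K-\mathbf Y\rangle|>u$ for some $e=(i,j,k)$, use $\mathbf J=\pm(u/4)\mathbf J_e$ with the sign of this inner product. Since $\mathbf J_e^2\preceq(\boldsymbol\Pi_i+\boldsymbol\Pi_j)/4$, the change is at most $-u^2/4+u^2/8=-u^2/8$.

This process stops within $cZu^{-2}\log N$ steps.

*The description.* Substituting $\hat{\mathbf F},\hat{\mathbf G},\mathbf Y$ in (12) gives numbers $\hat h_e$ with $|\hat h_e-h_e|\le3u$ on $\Lambda_1$. Since $7u\le\theta y$, the set

$$
S=\{e\in\Lambda_1:|\hat h_e|>u(\lfloor y/u\rfloor-3)\}
$$

satisfies both inclusions. It is determined by the integers $1/u$ and $\lfloor y/u\rfloor$, the lists of slices with weight above $1/2$ and above $1$, and the three lists of steps.

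Write the two integers in unary. The data then form a word of length $l\le cZu^{-2}\log N$ over an alphabet of at most $4N\le N^2$ letters: signed entries, slices, one digit, and one separator. Let $\mathfrak S_l$ consist of all sets described by words of length $l$. Undoing the rescaling gives the stated bound on $l$. ∎

### C. The Sampling Event

Let $\mathscr E$ be the event that

$$
\rho|S|\le2|S\cap\Omega|+48\,l\log N\qquad\text{for all }l\ge1\text{ and }S\in\mathfrak S_l.
$$

A set $S$ can fail only if $\rho|S|>48l\log N$. By the Chernoff bound, it then fails with probability at most $e^{-\rho|S|/8}\le N^{-6l}$. Thus $\Pr(\mathscr E^c)\le\sum_lN^{-4l}\le N^{-3}$.

**Lemma 3.** *On $\mathscr E$, for every $\mathbf H$ and every level $\omega$,*

$$
\rho\sum_{e\in\Lambda_\omega}h_e^2\le8\sum_{e\in\Omega\cap\Lambda_\omega}h_e^2+cZ\omega\log^3N.
$$

*Proof.* Lemma 2 with $\theta=1/2$ gives

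$$
\rho\,\#\{e\in\Lambda_\omega:|h_e|>y\}\le2\,\#\{e\in\Omega\cap\Lambda_\omega:|h_e|>y/2\}+cZ\omega y^{-2}\log^2N.
$$

Multiply by $2y$ and integrate over $[\omega/N,2\omega]$. The remaining range $[0,\omega/N]$ contributes at most $\omega^2/N\le2Z\omega$ to the left side. ∎

## Appendix B: Proof of the Capped Inequality

Throughout this appendix, $\Phi=\Phi_{g_1}$.

### A. Two Properties of the Capped Nuclear Norm

**Lemma 4.** *(a) If $\mathbf M$ has column and row projectors $\mathbf P_0,\mathbf Q_0$, then*

$$
\Phi(\mathbf M+\mathbf H)-\Phi(\mathbf M)\ge\|\mathbf P_0^\perp\mathbf H\mathbf Q_0^\perp\|_*-2\|\mathbf P_0\mathbf H\mathbf Q_0\|_*-\tfrac12\|\mathbf H\|_F^2.
$$

*(b) If $0\prec\mathbf G\preceq\mathbf I$, then $\Phi(\mathbf M)\le\Phi(\mathbf G\mathbf M)+2\operatorname{tr}(\mathbf I-\mathbf G)$.*

*Proof.* (a) Split $g_1=f_1+f_2$ with $f_2=g_1^2/2$. The function $f_2$ is nondecreasing and $1$-Lipschitz. Compressing by $\mathbf P_0,\mathbf Q_0$ and applying Mirsky's inequality gives

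$$
\Phi_{f_2}(\mathbf M+\mathbf H)\ge\Phi_{f_2}(\mathbf M+\mathbf P_0\mathbf H\mathbf Q_0)\ge\Phi_{f_2}(\mathbf M)-\|\mathbf P_0\mathbf H\mathbf Q_0\|_*.
$$

The function $f_0(t)=f_1(t)+t^2/2$ has derivative $\max\{1,t\}$, so it is convex and increasing. Let $\mathbf M=\mathbf U\boldsymbol\Sigma\mathbf V^\top$ be a compact SVD. By [22], $\Phi_{f_0}$ is convex, and $\mathbf Uf_0'(\boldsymbol\Sigma)\mathbf V^\top+\mathbf W$ is a subgradient at $\mathbf M$ whenever $\mathbf W=\mathbf P_0^\perp\mathbf W\mathbf Q_0^\perp$ and $\|\mathbf W\|\le1$. Subtracting the quadratic part yields

$$
\Phi_{f_1}(\mathbf M+\mathbf H)-\Phi_{f_1}(\mathbf M)\ge\langle\mathbf Uf_1'(\boldsymbol\Sigma)\mathbf V^\top+\mathbf W,\mathbf H\rangle-\tfrac12\|\mathbf H\|_F^2.
$$

Use $0\le f_1'\le1$, maximize over $\mathbf W$, and add the two estimates.

(b) Split the SVD of $\mathbf G\mathbf M$ as $\mathbf M_1+\mathbf M_2$, where $\mathbf M_1$ carries the singular values above $1$. Then $\Phi(\mathbf G\mathbf M)=\operatorname{rank}\mathbf M_1+\|\mathbf M_2\|_*$ and

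$$
\mathbf M=\mathbf G^{-1}\mathbf M_1+\mathbf M_2+(\mathbf G^{-1}-\mathbf I)\mathbf M_2.
$$

Since $\|\mathbf M_2\|\le1$, the last term has $\Phi$-value at most $\sum_a\min\{1/a-1,1\}\le2\sum_a(1-a)$, where $a$ runs over the eigenvalues of $\mathbf G$. Subadditivity of $\Phi$ completes the proof. ∎

### B. Proof of Lemma 1

The event $\mathscr E$ does not depend on the singular values of $\bar{\mathbf X}^\star$. By scaling both tensors, it suffices to treat $\tau=1$. The cases $\tau=0,\infty$ follow by taking limits. Put $\zeta=z\eta$, $\mathbf M=\bar{\mathbf X}^\star=\mathbf U\boldsymbol\Sigma\mathbf V^\top$, and $\mathbf H=\bar{\mathbf X}-\mathbf M$. We may assume $\mathbf H\ne0$.

*Step 1: Scaling down the large slices.* Minimize the coercive function

$$
\sum_{i,j}\|\mathbf H_{ij}\|_F^2e^{-a_i-a_j}+\zeta\sum_va_v
$$

over $a_v\ge0$, with one variable for each slice. Let the diagonal matrices $\mathbf D_1,\mathbf D_2$ multiply slice $v$ by $e^{-a_v/2}$, and put $\tilde{\mathbf H}=\mathbf D_1\mathbf H\mathbf D_2$. This is again the matrix of a tensor, and $|\tilde h_e|\le|h_e|$.

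By the optimality conditions, every block row and block column of $\tilde{\mathbf H}$ has squared Frobenius norm at most $\zeta$. Equality holds for the *scaled* slices, meaning those with $a_v>0$. Let $s_1,s_2$ count the scaled horizontal and lateral slices. Put

$$
\Theta=\sqrt\zeta\,\|\tilde{\mathbf H}\|_\circ,\qquad Z=Z(\tilde{\mathbf H}).
$$

Pairing $\tilde{\mathbf H}$ with an optimal decomposition $\mathbf F+\mathbf G$ gives $\|\tilde{\mathbf H}\|_F^2\le\Theta$. Therefore

$$
\zeta\max\{s_1,s_2\}\le\|\tilde{\mathbf H}\|_F^2\le\Theta. \tag{13}
$$

*Step 2: Bounding the penalty from below.* Let $\tilde{\mathbf M}=\mathbf D_1\mathbf M\mathbf D_2$, with column and row projectors $\tilde{\mathbf P},\tilde{\mathbf Q}$. We have

$$
\mathbf U^\top\tilde{\mathbf M}\mathbf V=(\mathbf U^\top\mathbf D_1\mathbf U)\boldsymbol\Sigma(\mathbf V^\top\mathbf D_2\mathbf V),\qquad \operatorname{tr}(\mathbf I-\mathbf U^\top\mathbf D_1\mathbf U)\le\eta s_1\le\Theta,
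$$

and the same trace bound holds for $\mathbf V$. Applying Lemma 4(b) on each side gives $\Phi(\tilde{\mathbf M})\ge\Phi(\mathbf M)-4\Theta$.

The projectors $\tilde{\mathbf P}$ and $\mathbf P$ have equal rank, and $\tilde{\mathbf P}^\perp\mathbf D_1\mathbf U=0$. Hence

$$
\|\tilde{\mathbf P}-\mathbf P\|_F^2=2\|\tilde{\mathbf P}^\perp\mathbf U\|_F^2\le2\|(\mathbf I-\mathbf D_1)\mathbf U\|_F^2\le2\Theta,
$$

and likewise for $\tilde{\mathbf Q}$. Apply Lemma 4(a) to $\tilde{\mathbf M}$ and $\tilde{\mathbf H}$. Replacing $\tilde{\mathbf P},\tilde{\mathbf Q}$ by $\mathbf P,\mathbf Q$ changes each nuclear norm there by at most $2\sqrt{2\Theta}\,\|\tilde{\mathbf H}\|_F\le3\Theta$. Also $\Phi(\mathbf M+\mathbf H)\ge\Phi(\tilde{\mathbf M}+\tilde{\mathbf H})$. Using (10), we obtain

$$
\Delta(g_1)\ge-4\Theta+(Z-2\Theta-3\Theta)-2(\Theta+3\Theta)-\tfrac12\Theta\ge Z-18\Theta. \tag{14}
$$

*Step 3: Bounding $\Theta$ by the data.* Use the weights and levels of $\tilde{\mathbf H}$. Assign each block $\tilde{\mathbf H}_{ij}$ to whichever of its two slices has the larger weight, breaking ties arbitrarily. Let $m_v\le\zeta$ be the total squared norm assigned to slice $v$. Then $\Theta\le\sum_v\sqrt{\zeta m_v}$.

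Put $K=152$. If $w_v>K\zeta$, then $\sqrt{\zeta m_v}\le w_v/K$. For the other slices we use

$$
\sqrt{\zeta m_v}\le w_v/K+K\zeta m_v/w_v.
$$

Each of these has $w_v\in(\omega/2,\omega]$ for a level $\omega<2K\zeta$, and its assigned entries lie in $\Lambda_\omega$. Note that $\zeta\chi^2=\rho z/d_*$. By (9) and Lemma 3, the slices at such a level satisfy

$$
\sum_{v}\frac{\zeta m_v}{w_v}\le\frac{2z}{\omega d_*}\,\rho\sum_{\Lambda_\omega}\tilde h_e^2\le\frac{cz}{d_*}\Big(\sum_{\Omega\cap\Lambda_\omega}\frac{\tilde h_e^2}\omega+Z\log^3N\Big).
$$

On this level $|\tilde h_e|\le2\omega<4K\zeta$, so $\tilde h_e^2/\omega\le8K\min\{|h_e|,\zeta\}$. Moreover,

$$
\mathsf L_S(g_z)=d_*^{-1}\sum_{e\in S}\min\{|h_e|,\zeta\}.
$$

Summing over the levels and using $\sum_vw_v=2Z$ gives

$$
19\Theta\le\frac Z4+c_0z\,\mathsf L_\Omega(g_z)+\frac{c_0z\log^4N}{d_*}Z
$$

for an absolute constant $c_0\ge1$. Set $C_1=4c_0$, so that the last term is at most $Z/4$. Combining this with (14) yields

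$$
\Delta(g_1)+C_1z\,\mathsf L_\Omega(g_z)\ge Z/2+\Theta. \tag{15}
$$

*Step 4: Bounding the outliers.* At most $d(s_1+s_2)$ elements of $\Gamma$ lie in scaled slices. On all other entries, $h_e=\tilde h_e$. By (11) and (13),

$$
\sum_{\Gamma}\min\{|h_e|,\zeta\}\le d\zeta(s_1+s_2)+\sum_\Gamma|\tilde h_e|\le2d\Theta+2dZ\le4d(Z/2+\Theta).
$$

Dividing by $d_*$ and applying (15) proves (5). ∎

## Appendix C: Proofs of the Recovery Theorems

### A. Proof of Theorem 1

Let $\Psi_b(t)=\Psi(\min\{t,b\})$. For an error $a$ and an outlier $s$ with $|s|\le B$, subadditivity of $\psi$ gives

$$
\psi(|a-s|)-\psi(|s|)\ge\max\{-\psi(|a|),\,\psi(|a|)-2\psi(|s|)\}\ge\psi(|a|)-2\psi(\min\{|a|,B\}).
$$

Hence

$$
J(\mathcal X)-J(\mathcal X^\star)\ge\Delta(\phi)+\mathsf L_\Omega(\Psi)-2\mathsf L_\Gamma(\Psi_b). \tag{16}
$$

Put $\tilde\phi=\min\{\phi,\Psi/C\}$. This function is admissible, and by (S2) it equals $\phi$ on $[\sigma,\infty)$. Therefore $\Delta(\tilde\phi)\le\Delta(\phi)$. By (S1), $\Psi'(Cxt)/C\ge Cx\Psi'(t)$. The right derivative of a minimum of two functions is one of their right derivatives, so (S3) gives

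$$
\tilde\phi'(Cxt)\ge Cx\Psi'(t)\ge16x\Psi'(t)\qquad(0<t<b).
$$

In the notation of (3), let $\tau(y)=\tau_{\tilde\phi}(y)$ and $u(y)=\tau_{16x\Psi_b}(y)$. The last display implies $Cx\,u(y)\le\tau(y)$.

Fix $y$. Take $z=\max\{1,u/\tau\}$ if $0<\tau<\infty$, and $z=1$ otherwise. Then

$$
z\le\frac1{Cx}\le\frac{d_*}{C_1\log^4N},\qquad g_u\le g_{z\tau},\qquad zg_{z\tau}\le g_\tau+\frac{g_u}{Cx}.
$$

For any $d$-sparse set $\Gamma'$, Lemma 1 gives

$$
\frac1{4x}\mathsf L_{\Gamma'}(g_u)\le\Delta(g_\tau)+C_1\mathsf L_\Omega(g_\tau)+\frac{C_1}{Cx}\mathsf L_\Omega(g_u).
$$

Integrate over $y$ using (3). Since $\tilde\phi\le\Psi/C$ and $C=17C_1$,

$$
4\mathsf L_{\Gamma'}(\Psi_b)\le\Delta(\tilde\phi)+C_1\mathsf L_\Omega(\tilde\phi)+\frac{16C_1}C\mathsf L_\Omega(\Psi_b)\le\Delta(\phi)+\mathsf L_\Omega(\Psi). \tag{17}
$$

Apply (17) first to the outlier set $\Gamma$ and then to an arbitrary $\Gamma'$. With (16), this gives

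$$
J(\mathcal X)-J(\mathcal X^\star)\ge\tfrac12\big[\Delta(\phi)+\mathsf L_\Omega(\Psi)\big]\ge2\mathsf L_{\Gamma'}(\Psi_b).
$$

Fixing $k$ and $j-i$ modulo $n$ partitions the indices into $nn_3$ sets that are $1$-sparse. Since $d\le d_*\le nn_3$, these can be grouped into at most $2nn_3/d$ sets that are $d$-sparse. Averaging the last inequality over the groups proves (6). ∎

### B. Proof of Theorem 2

If $x<2$, put $m'=\lfloor d/(2\rho)\rfloor$, so that $xm/4\le m'\le xm/2<m$. In that case, fix an extra $m'\times m'$ block in the first frontal slice that shares no row or column with the $r$ signal blocks.

Both $\rho m$ and $\rho m'$ are at least $\frac14\log^4N$. By Chernoff bounds, the following hold with probability at least $1-N^{-3}$.

- Each row of the first signal block has at most $2\rho m$ observed entries.
- Each row and column of the extra block has between $\rho m'/2$ and $2\rho m'\le d$ observed entries.

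By (4), $\rho m^2\psi(\chi\eta t)=n_3\Psi(t)$.

*(N1).* Suppose $x\ge2$. Obtain $\mathcal X'$ from $\mathcal X_\sigma$ by multiplying the first horizontal slice by a factor slightly below $1$. Its samples form a $(d,B)$-corruption of $\mathcal X_\sigma$. For these data, $\mathcal X'$ has zero loss and no larger penalty, which contradicts uniqueness.

*(N2).* With uncorrupted data, deleting the first block of $\mathcal X_t$ changes $J$ by at most

$$
-n_3\phi(t)+2\rho m^2\psi(\chi\eta t)=n_3\big(2\Psi(t)-\phi(t)\big).
$$

Uniqueness forces this to be positive.

*(N3).* Obtain $\mathcal X'$ from $\mathcal X_\sigma$ by filling the extra block with the value $\chi\eta t\le B$. Its samples form a $(d,B)$-corruption of $\mathcal X_\sigma$. The new block adds $n_3$ singular values equal to $tm'/m\le xt$. For these data,

$$
0<J(\mathcal X')-J(\mathcal X_\sigma)\le n_3\phi(xt)-\tfrac12\rho m'^2\psi(\chi\eta t)\le n_3\big(\phi(xt)-x^2\Psi(t)/32\big).\qquad∎
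$$

### C. Proof of Theorem 3

Here $\Psi(t)=\chi d_*t$, $b=\beta\sigma$, and $d_{\rm crit}/d_*=\max\{1,\beta\}^{-(1-\gamma)/(2-\gamma)}$. We have $\phi_{p,q}(t)\le t^\gamma$ for all $t$, and $\phi_{p,q}(t)\ge t^\gamma/2$ for $t\ge\sigma\ge\epsilon$. By (7) and concavity,

$$
\phi'_{p,q}(t)\ge\tfrac\gamma2\max\{t,\sigma\}^{\gamma-1}.
$$

*Part 1.* Condition (S1) is immediate. Condition (S2) holds because $\phi_{p,q}(t)/t$ is nonincreasing. Condition (S3) follows from $C^2x\le\sigma\phi_{p,q}'(Cx\beta\sigma)/\phi_{p,q}(\sigma)$, and hence from

$$
x\max\{1,Cx\beta\}^{1-\gamma}\le\frac\gamma{2C^2}.
$$

The left side is at most $\max\{x,\,Cx^{2-\gamma}\beta^{1-\gamma}\}$. The assumption on $d$ bounds both terms by $\gamma/(2C^2)$.

*Part 2.* Suppose recovery holds for all corruptions. Then (N2) at $t=\sigma$ and (N3) at $t=b$ give

$$
\lambda\phi_{p,q}(\sigma)<2\chi d_*\sigma,\qquad x^2\chi d_*\beta\sigma<32\lambda\phi_{p,q}(x\beta\sigma).
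$$

Eliminating $\lambda$ yields $x^2\beta<128(x\beta)^\gamma$, that is, $x^{2-\gamma}\beta^{1-\gamma}<128$. Together with (N1), this gives $d<128\,d_{\rm crit}$. ∎

### D. Proof of Theorem 4

Put $\theta=(1-2\alpha)/5$, so that $(\alpha+\theta)/(1-\theta)\le\frac12-\theta$. Put $\hat x=\hat d/d_*$. Conditionally on $\Omega$, Hoeffding's inequality shows that a fixed $S\in\mathfrak S_l$ violates

$$
|S\cap\Gamma|\le(\alpha+\theta)|S\cap\Omega|+\theta^{-1}l\log N
$$

with probability at most $N^{-8l}$. So with probability at least $1-2N^{-3}$, both $\mathscr E$ and all these inequalities hold.

Take $\tau=1$ and use the notation of Appendix B-B. By Lemma 2,

$$
\#\{e\in\Gamma\cap\Lambda_\omega:|\tilde h_e|>y\}\le(\alpha+\theta)\,\#\{e\in\Omega\cap\Lambda_\omega:|\tilde h_e|>(1-\theta)y\}+\frac{cZ\omega\log^2N}{\theta^3y^2}.
$$

Integrate this over $\omega d^{-1/2}\log N\le y\le2\omega$. For smaller $y$, use $|\Gamma\cap\Lambda_\omega|\le4dZ/\omega$. Summing over the levels gives

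$$
\sum_\Gamma|\tilde h_e|\le(\tfrac12-\theta)\sum_\Omega|h_e|+c\theta^{-3}\hat dZ.
$$

By (13), the scaled slices contribute at most $2\hat d\,\Theta$ to $\sum_\Gamma\min\{|h_e|,\zeta\hat d/d\}$. Apply (15) and rescale to general $\tau$. For a constant $C_2\ge1$ depending only on $\alpha$, we obtain

$$
\mathsf L_\Gamma(g_{z\tau\hat x/x})\le(\tfrac12-\theta)\mathsf L_\Omega(g_\infty)+C_2\hat x\big[\Delta(g_\tau)+C_1z\,\mathsf L_\Omega(g_\infty)\big].
$$

Set $C_\alpha=2C_1C_2/\theta$ and $z=1/(C_\alpha\hat x)$. This $z$ is in the range of Lemma 1, by (8) and $\hat d\ge\log^4N$. For every $\tau\ge\tau_0:=C_\alpha xb$, it follows that

$$
2\mathsf L_\Gamma(g_b)-(1-\theta)\mathsf L_\Omega(g_\infty)\le2C_2\hat x\,\Delta(g_\tau). \tag{18}
$$

Let $\kappa=\chi d_*$, so that $\Psi=\kappa g_\infty$. Put $\tilde\phi=\min\{\phi,\Psi/C_\alpha\}$. By (8), $\Delta(\phi)\ge\Delta(\tilde\phi)$ and

$$
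\tilde\phi'(\tau_0)\ge C_\alpha\kappa\hat x>y_0:=2C_2\kappa\hat x.
$$

Expand $\tilde\phi$ by (3), and let $\mathcal X\ne\mathcal X^\star$. For $y\le y_0$ we have $\tau_{\tilde\phi}(y)\ge\tau_0$, so (18) applies. For $y>y_0$, Lemma 1 with $z=1$ gives $\Delta(g_\tau)\ge-C_1\mathsf L_\Omega(g_\tau)$. As in Corollary 1, this is strict when $\tau>0$, which holds for $y$ slightly above $y_0$. Integrating over $y$ gives

$$
\Delta(\phi)>2\mathsf L_\Gamma(\Psi_b)-(1-\theta)\mathsf L_\Omega(\Psi)-C_1\mathsf L_\Omega(\tilde\phi)\ge2\mathsf L_\Gamma(\Psi_b)-\mathsf L_\Omega(\Psi).
$$

By (16), $J(\mathcal X)>J(\mathcal X^\star)$. ∎
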